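# On the Complexity of Multisplitting with Normalized Information Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal multisplits of a numerical attribute can be found by dynamic programming if the evaluation function is *cumulative*. Many important functions are not: they divide the information gain by a function $\psi$ of the split information. We determine the complexity of optimal multisplitting for every smooth, non-decreasing, efficiently computable $\psi$. If $\psi$ is affine, polynomial time suffices. If $\psi$ is concave but not affine, the complexity on $n$ examples is $n^{\Theta(\log n)}$ under the Exponential Time Hypothesis. In all other cases the problem is NP-hard. The lower bounds hold for ordinary unweighted samples with a single attribute. Each of the three classes contains *well-behaved* functions, so restricting the search to boundary points does not by itself make a function tractable.

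## 1 Introduction

A decision tree learner that meets a numerical attribute has to cut its value range into intervals. Candidate partitions are ranked by an evaluation function, and there are exponentially many of them. Two questions therefore arise about any such function. Does it put its cuts in sensible places? Can its best partition be found?

For information gain both answers are positive. Its optimal cuts lie on *boundary points* [9, 7], a property known as *well-behavedness*. It is also *cumulative*, that is, a sum over the intervals, so dynamic programming optimizes it [10, 7]. However, information gain favors partitions with many intervals, and it is usually normalized with the help of the *split information* $\kappa$, the entropy of the interval sizes. Gain ratio [18], the normalized distance measure [15] and normalized mutual information [19] all arise in this way. None of them is cumulative.

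Elomaa and Rousu [6] observed that such quotients fall outside the dynamic programming scheme, and that there was no general theory to tell which functions suit multisplitting. They later proved that gain ratio and the distance measure are well-behaved when the arity is bounded from above [7], and they studied the inherent cost of optimizing cumulative functions [8]. Hardness is known for discretizing two attributes jointly [4]. We know of no earlier superpolynomial lower bound for splitting one attribute under an information-based function.

This paper classifies all functions of the form $IG/\psi(\kappa)$. The shape of $\psi$ alone decides the complexity.

| Normalizer $\psi$ | Example | Optimal multisplitting |
|---|---|---|
| affine | gain ratio, $IG/\kappa$ | polynomial time |
| concave, not affine | normalized mutual information, $IG/\sqrt\kappa$ | time $n^{\Theta(\log n)}$ under ETH |
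| not concave | gain per effective interval, $IG/e^{\kappa}$ | NP-hard |

All three examples are well-behaved. The upper bounds adapt known methods of fractional and parametric optimization, and the main contribution is the pair of lower bounds. Their difficulty is that a sample offers no freely chosen weights. Every quantity is an entropy of small integer counts, yet the reductions must control these entropies far beyond inverse polynomial precision.

## 2 Normalized gains and their optimization

A sample consists of $n$ classified examples, sorted by the value of one attribute. The number of classes is not restricted. Examples with equal values form a *bin*, and $V$ is the number of bins. Cuts are made between successive bins. Such a position is a *boundary point* unless all examples of the two bins have the same class.

We use natural logarithms. Let $\varphi(x)=x\ln x$, with $\varphi(0)=0$. For a vector $v$ of counts with sum $|v|$, let
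$$E(v)=\varphi(|v|)-\sum_i\varphi(v_i).$$
Then $E(rv)=rE(v)$ and $0\le E(v)\le |v|^2$. Let $\Pi$ be a partition into intervals $S_1,\dots,S_k$, and let $n_{ji}$ count the examples of class $j$ in $S_i$. The split information and the information gain of $\Pi$ are $\kappa=K(\Pi)/n$ and $IG=J(\Pi)/n$, where
$$K(\Pi)=E(|S_1|,\dots,|S_k|),\qquad J(\Pi)=K(\Pi)-\sum_j E(n_{j1},\dots,n_{jk}). \tag{1}$$
Always $0\le IG\le\kappa\le\ln V$. Cutting an interval into parts of sizes $x$ and $y$ raises $K$ by $E(x,y)\ge2\ln2$. It raises $J$ by the same amount if the parts have no class in common.

**Definition 1** A *normalizer* is a non-decreasing, three times continuously differentiable function $\psi:(0,\infty)\to(0,\infty)$ whose value at a rational $x$ can be computed within $2^{-p}$ in time polynomial in $p$, $x$ and the length of $x$. The *score* of a partition with at least two intervals is $IG/\psi(\kappa)$.

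On compact intervals, difference quotients make $\psi'$ and $\psi''$ efficiently computable too.

**Definition 2** The problem $\mathrm{Multisplit}(\psi)$ is the following. Given a sample with $V\ge2$ and a bound $k\ge2$, find a partition into $2,\dots,k$ intervals whose score is within $2^{-n}$ of the best such score.

The tolerance only avoids exact comparison of transcendental numbers. Our lower bounds apply a fortiori to exact optimization.

The Exponential Time Hypothesis (ETH) says that, for some $\epsilon>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\epsilon N})$. It implies that 3-colorability of graphs with $N$ vertices cannot be decided in time $2^{o(N)}$ [14].

**Theorem 1** *Let $\psi$ be a normalizer.*

1. *If $\psi$ is affine, then $\mathrm{Multisplit}(\psi)$ is solvable in polynomial time.*
2. *If $\psi$ is concave but not affine, then it is solvable in time $n^{O(\log n)}$, but not in time $n^{o(\log n)}$ unless ETH fails.*
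3. *If $\psi$ is not concave, then it is NP-hard under deterministic polynomial-time Turing reductions.*

*Both lower bounds hold when the arity is unrestricted, that is, for $k=V$.*

Theorem 1 is the union of Theorems 3, 4 and 5 below.

## 3 Well-behavedness and the two algorithms

Let us first see that well-behavedness cuts across the three classes. The proof extends the sliding argument of [9, 6, 7].

**Theorem 2** *Let $\psi''\le2\psi'$, and let the sample have a boundary point. Then, for every $k\geq 2$, some best partition into $2,\dots,k$ intervals has all its cuts on boundary points.*

**Proof** Let $\rho\ge0$ be the best score. Take a best partition with the fewest non-boundary cuts, and suppose that it has one. Slide this cut continuously in both directions until it meets a boundary point, another cut or an end of the range. Only one class is transferred.

Let $u$ and $v$ be the fractions of the sample in the two intervals concerned. Let $a\le u$ and $b\le v$ be the fractions that also have the transferred class. Along the slide,
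$$IG''=\frac1a+\frac1b-\frac1u-\frac1v\ge0,\qquad (\psi\circ\kappa)''=\psi''y^2-\psi'\Big(\frac1u+\frac1v\Big),$$
where $y=\ln(v/u)$. Since $u+v\le1$, we have $1/u+1/v\ge2+2\cosh y\ge4+y^2+y^4/12\ge2y^2$. Hence $IG-\rho\psi(\kappa)$ is convex along the slide.

This function is at most $0$ at both ends and equals $0$ at an inner point, so it vanishes throughout. As there is a boundary point, one of the ends has at least two intervals. That end is a best partition with fewer non-boundary cuts, a contradiction. □

The condition holds for all concave normalizers and for $e^\kappa$. The function $IG/e^\kappa$ relates to the balanced gain $IG/k$ of [6] as gain ratio relates to $IG/\log k$.

The first algorithm below uses the standard linearization of a quotient [5]. The second uses Gusfield's bound on parametric paths [13], as Nikolova et al. [17] did for stochastic routing.

**Theorem 3** *$\mathrm{Multisplit}(\psi)$ is solvable in polynomial time if $\psi$ is affine, and in time $V^{O(\log k)}n^{O(1)}$ if $\psi$ is concave.*

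**Proof** By (1), the point $(IG,\kappa)$ is a constant plus a sum of one vector per interval. Partitions with at least two intervals have $1/n\le\kappa\le\ln n$. In this range a concave normalizer satisfies $\psi=\Omega(1/n)$ and $\psi'/\psi\le1/\kappa\le n$. Scores are thus polynomially bounded, and it suffices to round the vectors to $O(n)$ bits.

If $\psi$ is affine, then $IG-\rho\psi(\kappa)$ is cumulative up to a constant. Dynamic programming maximizes it in $O(kV^2)$ operations, and the sign of the maximum tells whether score $\rho$ is attainable. Bisection on $\rho$ finishes in $O(n)$ rounds.

If $\psi$ is concave, then the set $\{(I,\kappa):I\le\rho\psi(\kappa)\}$ is convex for all $\rho\ge0$. So it suffices to evaluate the vertices of the convex hull of the attainable points. Let $P_j(s,t)$ be the hull of the vector sums of the partitions of bins $s,\dots,t$ into $j$ intervals. Then
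$$P_j(s,t)=\operatorname{conv}\bigcup_u\big(P_{\lfloor j/2\rfloor}(s,u)+P_{\lceil j/2\rceil}(u+1,t)\big).$$
A sum of two convex polygons has at most as many vertices as the two have together. Therefore $P_j(s,t)$ has at most $(2V)^{\lceil\log_2j\rceil}$ vertices. All the polygons, with a partition for each vertex, are computed within the stated time. □

The first algorithm allows the coefficients of $\psi$ to depend on the sample. It therefore also covers the distance measure, which is a monotone function of $IG/(\text{class entropy}+\kappa)$.

## 4 Two tools for constructing samples

From now on the arity is unrestricted, and constants may depend on $\psi$. Instances of the reductions are assumed large enough, since small ones can be solved directly.

We build samples from three kinds of classes. The *cost* of a class is the term that it subtracts in (1).

- A *private* class occurs in one bin only and costs nothing. Examples whose class is not specified have private classes.
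- A *background* class fills the same fraction $1-\theta$ of every bin. It costs $(1-\theta)K(\Pi)$.
- A *link* of strength $L$ is a group of classes confined to two bins. It costs $L$ if the bins are separated, and nothing otherwise.

For positive integers $r$ and $v_i$, a link of strength $rE(v)$ needs at most $r|v|^2$ examples from either bin. Indeed, $E(v)=\sum_{i\ge2}E(v_1+\dots+v_{i-1},v_i)$, and each term is the cost of one class. In particular, a link of strength $\varphi(\ell)=E(1,\dots,1)$ needs at most $\ell^2$ examples from either bin.

Define the *slope* at a point $(I,\kappa)$ as $\lambda(I,\kappa)=I\psi'(\kappa)/\psi(\kappa)$. Along a line with $dI/d\kappa=s$,
$$\frac{d}{d\kappa}\,\frac{I}{\psi(\kappa)}=\frac{s-\lambda(I,\kappa)}{\psi(\kappa)}. \tag{2}$$

The first tool confines all good partitions to a region where $\psi$ is curved. Let $F$ and $S$ be samples with disjoint classes, and let $D$ be a multiple of $|F|$. Form $F[S]$ by replacing every example of $F$ with $D|S|/|F|$ copies and inserting $S$ between the first two bins. It has $n=(D+1)|S|$ examples.

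Call a partition of $F[S]$ *regular* if each bin of $F$ is an interval by itself. A regular partition is given by a partition $\Pi$ of $S$, possibly with one interval. By (1), it has
$$IG=I_D+J(\Pi)/n,\qquad \kappa=\kappa_D+K(\Pi)/n. \tag{3}$$
Here $J$ and $K$ are computed within $S$, while $I_D$ and $\kappa_D$ depend only on $F$ and $D$.

**Lemma 1** *Let $\psi$ be a normalizer that is not affine. Put $\sigma=-1$ if it is concave and $\sigma=1$ otherwise. There are a sample $F$, a closed disc $\mathcal N$ in the open positive quadrant and a rational $c>0$ with the following properties.*

1. *On $\mathcal N$ we have $\sigma\psi''(\kappa)\ge c$ and $c\le\lambda\le1/3$. As $D\to\infty$, the point $(I_D,\kappa_D)$ tends to the center of $\mathcal N$.*
2. *If $D$ is large enough and $S$ has at most $D$ bins, then all regular partitions of $F[S]$ lie in $\mathcal N$, and every partition within $c/n$ of the best score is regular.*

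**Proof** Let $U$ be the non-empty open set where $\sigma\psi''>0$. We choose $\kappa_1$ in its closure as follows.

- If $U$ meets $(0,\ln2)$, take $\kappa_1$ in the intersection.
- Otherwise take $\kappa_1=\inf U$. In this case $\psi$ is concave on $(0,\kappa_1]$.

Choose a positive, non-uniform probability vector with entropy $\kappa_1$, using two entries in the first case. Fix a rational $\eta>0$ below all its entries such that $h=2\eta\ln2<\kappa_1$.

In the second case concavity gives $\psi\ge\kappa\psi'$ on $(0,\kappa_1]$, and hence $\psi-(\kappa-h)\psi'>0$ there. So $(\kappa-h)/\psi(\kappa)$ is strictly increasing up to some point beyond $\kappa_1$. In either case, perturb the vector to a rational vector $q$ with entropy $\kappa_0\in U$, keeping all these strict inequalities.

Let the bins of $F$ have relative sizes $q_i$. For a rational $\vartheta\in(0,1)$, give $F$ a background class of fraction $1-\vartheta$. Add one class with $\vartheta\eta|F|$ examples in the first bin and equally many in the last. Every partition of $F$ with at least two intervals then has $IG=\vartheta(\kappa-h)$. Thus the finest partition is the unique best one: it has no competitor in the first case, and monotonicity applies in the second.

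Since $\psi'\ge0$ and $\psi''(\kappa_0)\ne0$, we have $\psi'(\kappa_0)>0$. For small $\vartheta$ the slope at $(\vartheta(\kappa_0-h),\kappa_0)$ therefore lies in $(0,1/3)$. Let $\mathcal N$ be a small disc around this point.

Consider a partition of $F[S]$ with at least two intervals. It separates the first bin from the last, so it induces a partition of $F$ with at least two intervals. Now $\kappa$ is the entropy of the interval of a random example, and $\kappa-IG$ is the same entropy given the class. Conditioning on membership in $S$ changes each by at most the entropy of that event, which is $O(\log D/D)$. The examples of $S$ then contribute at most $\ln D/(D+1)$. So $(IG,\kappa)$ is within $O(\log D/D)$ of its value for the induced partition. This gives property 1.

Consequently, partitions that do not separate all bins of $F$ lose a constant in score, and all others lie in $\mathcal N$. If one of the latter is not regular, some interval consists of a bin of $F$ and a part of $S$. Cutting between them raises $J$ and $K$ equally, by at least $2\ln2$. By (2) the score rises by $\Omega(1/n)$. A small enough $c$ completes the proof. □

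The second tool says that entropies of small counts approximate every real number extremely well.

**Lemma 2** *There is an integer $C$ such that the following holds for all large $p$ and $X=p^C$. Every $y\in[-2,2]$ is within $2^{-p}$ of a sum $\sum_{\ell=2}^Xc_\ell\varphi(\ell)$ with integers $|c_\ell|\le X$. For $X=2^{C\lceil\sqrt p\rceil}$ the same holds, and the coefficients can be computed in time polynomial in $X$.*

**Proof** We start from a solution of the Prouhet–Tarry–Escott problem [2]. This is a sequence $e_0,\dots,e_d\in\{-1,0,1\}$ with $e_0\ne0$ and $\sum_ie_ii^h=0$ for $h=0,\dots,j$.

For the first claim take $j=p$ and $d=p^3$. The $2^{d+1}$ subsets of $\{0,\dots,d\}$ have at most $(d+2)^{(j+1)^2}$ vectors of power sums, so two of them agree. Subtract their indicators and translate to make $e_0\neq0$. For the second claim take $j=\lceil\sqrt p\rceil$ and $d=2^{j+1}-1$. Use Prouhet's explicit solution, in which $e_i=\pm1$ according to the parity of the binary digit sum of $i$.

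Let $\Phi(x)=\sum_ie_i\varphi(x+i)$. For $h\ge2$ we have $|\varphi^{(h)}(x)|=(h-2)!/x^{h-1}$. Taylor's formula therefore gives $|\Phi(x)|\le d^2(d/x)^j$. Thus $|\Phi|<2^{-2p}$ from $x_1=d^32^{\lceil2p/j\rceil+1}$ onwards.

Let $x_0=1/(6d)$. On $[x_0,3x_0]$ we have $|\Phi''|\ge2d-\sum_{i=1}^d1/i\ge d$. Taking a second difference shows that $|\Phi|\ge1/(144d)$ somewhere on this interval.

We show that $\Phi$ passes through all intermediate magnitudes on a coarse grid. Let $2^{-2p}\le\epsilon\le1/(144d)$, and let $x\in[x_0,x_1]$ be the last point with $|\Phi(x)|=\epsilon$. Let $P$ be the Taylor polynomial of $\Phi$ at $x$ of degree $r=2p+d+1$. Summing the tail of the series on $[x,x+x_0/2]$ gives
$$|\Phi-P|,\ |\Phi'-P'|\le(d+1)2^{-r}\le\epsilon .$$
Hence $|P|\le2\epsilon$ there. Markov's inequality [1] says that $\max|P'|\le2r^2\max|P|/l$ on an interval of length $l$. It yields $|\Phi'|\le49dr^2\epsilon$ on $[x,x+x_0/2]$.

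Put $Q=100dr^2$ and $u=\lceil Qx\rceil$. Then $\epsilon/2\le|\Phi(u/Q)|\le\epsilon$. Since $\sum_i e_i=\sum_i e_ii=0$, we also have
$$Q\,\Phi(u/Q)=\sum_ie_i\varphi(u+Qi).$$

For large $p$ we have $Q\le2^p$. So, while $2^{-p}\le|y|\le2$, we may take $\epsilon=|y|/Q$ and subtract this sum from $y$ with the appropriate sign. Each step at least halves $|y|$, so $O(p)$ steps suffice. The arguments of $\varphi$ are at most $Q(x_1+d+1)$, which is $p^{O(1)}$ in the first case and $2^{O(\sqrt p)}$ in the second.

In the second case each step can be found by trying all $u$ with $O(p)$-bit arithmetic, accepting a reduction by the factor $2/3$. □

We also need a version with non-negative coefficients. If $y\ge X^4$, subtract $X\sum_{\ell\le X}\varphi(\ell)\le X^4$ and a non-negative multiple of $\varphi(2)$ to leave a remainder in $[0,2)$. Lemma 2 then gives integers $\ell_i$ with
$$\Big|y-\sum_i\varphi(\ell_i)\Big|\le2^{-p},\qquad 2\le\ell_i\le X,\qquad\sum_i\ell_i\le2y. \tag{4}$$
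The last bound follows from $\varphi(\ell)\ge\ell\ln2$.

## 5 Non-concave normalizers make multisplitting NP-hard

Where $\psi''>0$, the score has a peak along a suitable line in the $(IG,\kappa)$-plane, and reaching the peak is a subset sum problem. The target of that problem must be aligned with the peak to exponential precision. Lemma 2 shows that an alignment of polynomial size exists, but does not find it. We therefore let a first call to the multisplitting algorithm find it, and solve the hard instance with a second call.

**Theorem 4** *If $\psi$ is not concave, then Exact Cover by 3-Sets can be solved in polynomial time with two calls to $\mathrm{Multisplit}(\psi)$.*

**Proof** In this NP-complete problem [12] we are given triples from $\{1,\dots,3q\}$, and we ask whether some of them partition the set.

*Encoding by entropies.* As in the classical treatment of Subset Product [12], we use primes. Let $\pi_1,\dots,\pi_{3q}$ be the first primes, and let $\Lambda$ be the least prime above $3\pi_{3q}$. Represent a triple $\{i,j,l\}$ by the vector $v=(\pi_i,\pi_j,\pi_l,1,\dots,1)$ with sum $\Lambda$. Put
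$$T=q\varphi(\Lambda)-\sum_i\varphi(\pi_i).$$
For any subfamily of the triples, $\sum E(v)-T$ is the logarithm of a quotient of positive integers below $2^g$, where $g$ is polynomial in the input size. By unique factorization it is $0$ for exact covers, and at least $2^{-g}$ in absolute value otherwise.

Let $p=2g$ and $X=p^C$. Form a list of three kinds of vectors:

- the *triple* vectors of the instance;
- $q$ *dummy* vectors, which represent $\{1,2,3\},\{4,5,6\},\dots$ and whose $E$-values add up to $T$;
- $2X$ *tuning* vectors $(1,\dots,1)$ of each length $\ell=2,\dots,X$.

Take $F$, $\mathcal N$ and $c$ from Lemma 1. With sums running over the list, set
$$B=2\sum|v|^2,\quad M=2B+\sum|v|,\quad H=\lceil B/c\rceil,$$
$$D=|F|HM,\quad\delta=\frac1{(D+1)M},\quad R=\frac H{\delta^2}.$$
Let $K_0$ be the $E$-value of the vector formed by all the numbers $|v|$ and two entries $B$. Let $y_0=T+X\sum_{\ell\le X}\varphi(\ell)$.

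For $0\le y\le\sum E(v)$ and a parameter $\theta\in[0,1]$, define
$$I(y)=I_D+\delta(K_0+\theta y),\qquad\kappa(y)=\kappa_D+\delta(K_0+y).$$
Since $K_0+y\le M\ln M$, these points lie in $\mathcal N$. The slope at $(I(y_0),\kappa(y_0))$ is an affine function of $\theta$ with values in $[c,1/3]$. It therefore has a fixed point $\theta^*\in[c,1/3]$. Fix $\theta$ as a multiple of $1/R$ within $1/R$ of $\theta^*$.

*The peak.* Let $s(y)=I(y)/\psi(\kappa(y))$. Then $s'=\delta\nu/\psi^2$, where $\nu=\theta\psi-I\psi'$. We have $\nu(y_0)=O(1/R)$ and $\nu'=-\delta I\psi''=-\Theta(\delta)$. So $\nu$ vanishes at a point $t$ with $|t-y_0|=O(1/(R\delta))\le1$. Throughout the range of $y$,
$$s(t)-s(y)=\Theta\big(\delta^2(y-t)^2\big). \tag{5}$$

*The sample.* Suppose that each vector of the list is marked *off*, *on* or *free*. The sample $S$ consists of the following pieces, which have disjoint classes.

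- An off vector gives one bin of $R|v|$ examples.
- An on vector gives bins of $Rv_1,Rv_2,\dots$ examples, each of which is a piece.
- A free vector gives one piece with bins of $Rv_1,Rv_2,\dots$ examples. The piece has its own background class of fraction $1-\theta-1/H$. Its first and last bins have a link of strength $(R/H)E(v)$.
- A final piece has two bins of $RB$ examples. They have a link of strength $(1-\theta)RE(v)$ for each on vector $v$.

The links fit, because $(R/H)|v|^2\le cR\le(\theta+1/H)R$ and $R\sum|v|^2\le RB$. For every marking $|S|=RM$, so $F[S]$ has the polynomial size $n=R/\delta$.

A *setting* is a regular partition that separates all pieces, cuts the final piece, and cuts each free piece either everywhere or nowhere. Its *value* $y$ is the sum of $E(v)$ over the on vectors and the free vectors that are cut. Each of these adds $RE(v)$ to $K$ and has cost $(1-\theta)RE(v)$. Hence $K=R(K_0+y)$ and $J=R(K_0+\theta y)$. By (3), the score of the setting is $s(y)$, whatever the marking.

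We claim that every answer to $\mathrm{Multisplit}(\psi)$ on $F[S]$ is a setting. It is regular by Lemma 1. All regular partitions lie within $O(\ln M/D)$ of $(I_D,\kappa_D)$, so the slope on their convex hull is $\theta+o(1/H)$. If the answer is not a setting, apply the first possible one of the following refinements.

1. Add a missing cut between pieces. Then $J$ and $K$ rise equally.
2. Cut the final piece. Then $K$ rises by $2RB\ln2$. The links cost at most $RB/2$, so $J$ rises by at least half as much.
3. Complete the cuts of a partly cut free piece. Its link is already paid for, so $K$ rises by some $\Delta\ge R\geq H$ and $J$ by $(\theta+1/H)\Delta$.

By (2), each refinement improves the score by $\Omega(1/n)>2^{-n}$. This proves the claim.

*The two calls.* First mark the tuning vectors free, the dummies on and the triples off. The available values are $y_0+\sum c_\ell\varphi(\ell)$ with $|c_\ell|\le X$. By Lemma 2, one of them is within $2^{-p}$ of $t$. As $n\ge\delta^{-3}$ and $\delta^{-1}\ge p$, we have $2^{-n}\le\delta^24^{-p}$. By (5), the answer has a value $T+z$ with $|T+z-t|=O(2^{-p})$, where $z$ is the contribution of the tuning vectors.

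Now mark the tuning vectors on or off as in that answer, the dummies off and the triples free. The available values are $z+\sum E(v)$, where the sum runs over a subfamily of the triples. If an exact cover exists, the value $T+z$ is available. By (5), the subfamily in the second answer then has $|\sum E(v)-T|=O(2^{-p})<2^{-g}$, so it is an exact cover. Inspecting the second answer thus decides the instance. □

In particular, $IG/e^\kappa$ is a well-behaved function whose best partition is NP-hard to find.

## 6 Curved concave normalizers require quasi-polynomial time

For concave $\psi$, Theorem 3 rules out NP-hardness unless NP has quasi-polynomial algorithms. We now show that its running time is the right one.

As an intermediate step we use a problem on paths. Its mirrored structure follows the constructions by which Carstensen [3] and Mulmuley and Shah [16] obtained many parametric shortest paths (see also [11]).

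**Lemma 3** *From a graph with $m^2$ vertices one can construct, in time $2^{O(m)}$, an acyclic network with integer edge weights $a_e$ and $b_e$ of $O(m^2)$ bits, with the following property. The total weights of every source–sink path $P$ satisfy $a(P)\ge b(P)^2$, and some path attains equality if and only if the graph is 3-colorable.*

**Proof** Divide the vertices into $m$ groups of size $m$. Number all colorings of the individual groups by $1,\dots,U$, where $U=m3^m$. Put $\chi(u)=u+3Uu^2$ and $W=m\chi(U)$. The sum $\chi(u)+\chi(v)$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$.

Identify $\omega\in\{-1,1\}^m$ with the set $\{i:\omega_i=1\}$. Call $x:\{-1,1\}^m\to\{0,\dots,W\}$ *permitted* if

- $x(\emptyset)=0$;
- each $x(\{i\})$ is $\chi(u)$ for some coloring $u$ of group $i$;
- each $x(\{i,j\})$ is $\chi(u)+\chi(v)$ for some colorings of groups $i$ and $j$ that together color their union properly.

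A permitted affine function exists exactly when the graph is 3-colorable.

List the points $\omega$ in the order of the reflected Gray code, with coordinate 1 changing fastest. For each choice of $\omega_{i+1},\dots,\omega_m$, exactly one step changes coordinate $i$. The network has a layer for each $\omega$, whose nodes are the permitted values of $x(\omega)$. Successive layers are completely joined, and a source and a sink are added. Paths then correspond to permitted functions.

Write $\langle\cdot\rangle$ for the average over $\omega$. Let $\nabla_ix$ be the value of $x$ at $\omega_i=1$ minus its value at $\omega_i=-1$, and let $d_i=\langle\nabla_ix\rangle=2\langle\omega_ix\rangle$. Let $\alpha_i$ be the average of $(\nabla_ix)^2$ over the steps that change coordinate $i$. With $\Gamma=7m^22^mW^2$, define
$$b=\sum_i\Gamma^{m-i}d_i,\qquad a=\sum_i\Gamma^{2m-2i}\alpha_i+4\sum_{i<j}\Gamma^{2m-i-j}\langle\omega_i\omega_jx^2\rangle .$$
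Both are sums of terms that depend on at most two successive layers, so both are given by edge weights. Moreover,
$$a-b^2=\sum_i\Gamma^{2m-2i}(\alpha_i-d_i^2)+\sum_{i<j}\Gamma^{2m-i-j}\big(4\langle\omega_i\omega_jx^2\rangle-2d_id_j\big).$$

If $\nabla_hx$ is constant, then $x=d_h\omega_h/2+x'$ with $x'$ independent of $\omega_h$. This gives $\alpha_h=d_h^2$ and $\langle\omega_h\omega_jx^2\rangle=d_hd_j/2$ for $j\neq h$. All terms that involve $h$ therefore vanish. In particular, $a=b^2$ for affine $x$.

Otherwise let $i$ be the least index for which $\nabla_ix$ is not constant. For $h<i$ we have $\nabla_h\nabla_ix=\nabla_i\nabla_hx=0$, so $\nabla_ix$ depends only on $\omega_{i+1},\dots,\omega_m$. Hence $\alpha_i-d_i^2$ is its variance, which is at least $2^{-m}$. There are at most $m^2$ other non-zero terms, each at most $6W^2\Gamma^{2m-2i-1}$ in absolute value. Thus $a>b^2$.

Multiplying $b$ by $2^m$ and $a$ by $4^m$ makes the weights integers. □

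It remains to turn such a network into a sample. We write $b$ into the interval sizes, and both $a$ and the edge structure into the class labels.

**Theorem 5** *If $\psi$ is concave but not affine, then $\mathrm{Multisplit}(\psi)$ has no algorithm with running time $n^{o(\log n)}$ unless ETH fails.*

**Proof** Take the network of Lemma 3, and $F$, $\mathcal N$ and $c$ from Lemma 1. Put
$$A=1+\sum_e(|a_e|+|b_e|),\quad\epsilon=2^{-m^2}A^{-3},\quad p=\lceil3\log_2(1/\epsilon)\rceil,\quad X=2^{C\lceil\sqrt p\rceil}.$$
Then $p=O(m^2)$ and $X=2^{O(m)}$. We use the constructive form of (4).

*Interval sizes.* Number the nodes $0,\dots,N$ in topological order, from the source to the sink. Number the edges $1,\dots,Q-1$. Let $Z=X^4+1$ and $M=3QZN$, and place node $u$ at the point $3QZu$ of $[0,M]$.

For an edge $e$ from $u$ to $v$, apply (4) to
$$y_e=(v-u)Z+\big(E(e,Q-e)-\epsilon b_e\big)/Q,$$
which is within $1$ of $(v-u)Z$. Append terms $\ell_i=1$ until $\sum\ell_i=3(v-u)Z-1$. Join the two nodes by a chain of consecutive intervals, called *arcs*, of lengths
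$$e,\ Q\ell_1,\ Q\ell_2,\ \dots,\ Q-e .$$
Since $\varphi(Q\ell)=\ell\varphi(Q)+Q\varphi(\ell)$, the $\varphi$-values of these lengths add up to $(v-u)Z(3\varphi(Q)+Q)-\epsilon b_e$, with error at most $Q2^{-p}$.

The inner points of chain $e$ are congruent to $e$ modulo $Q$, so different chains share only nodes. The partitions of $[0,M]$ into arcs therefore correspond to the source–sink paths.

For a partition $\Pi$ of $[0,M]$, let $\bar K(\Pi)$ be the $E$-value of its lengths. Put $K^*=M(\ln M-\ln Q-1/3)$, which lies in $[0,M\ln M]$, and $\Delta=\bar K(\Pi)-K^*$. Always $|\Delta|\le M^2$. For the partition of a path $P$,
$$\Delta=\epsilon\,b(P)+O(Q^2\epsilon^3). \tag{6}$$

*Parameters.* Set
$$H=\lceil8XM^2/c\rceil,\quad\gamma=\frac1{8HM},\quad R=2HMX^4,$$
$$D=|F|(RM)^6,\quad\delta=\frac1{(D+1)M}.$$
The end points of all arcs divide $[0,M]$ into $V\le M$ cells. A cell of length $\mu$ becomes a bin of $S$ with $R\mu$ examples. Then $F[S]$ has $n=R/\delta$ examples, and $2^m\le n\le2^{O(m)}$.

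Let $\kappa^*=\kappa_D+\delta K^*$ and $I^*=I_D+\delta(\theta K^*+\gamma)$. As in Section 5, let $\theta\in[c,1/3]$ solve the affine equation $\theta=\lambda(I^*,\kappa^*)$. Put
$$\rho=I^*/\psi(\kappa^*),\qquad\beta=-\rho\,\psi''(\kappa^*)\,\delta/2 .$$
Then $\rho\psi'(\kappa^*)=\theta$, and $\beta=\Theta(\delta)$ is positive.

Define a penalty $f$ on intervals of bins. It is $\beta\epsilon^2a_e$ on the first arc of chain $e$, zero on the other arcs, and $\gamma$ on all intervals that are not arcs. Thus $|f|\le\gamma$, and the whole range has penalty $\gamma$. Let $f(\Pi)$ be the sum of the penalties of the intervals of $\Pi$.

*Class labels.* Let $f(s,t)$ be the value on bins $s,\dots,t$, taken to be zero if $s>t$. Put
$$\partial f(s,t)=f(s,t)-f(s+1,t)-f(s,t-1)+f(s+1,t-1).$$
The value of $f$ on an interval is the sum of $\partial f$ over its subintervals. Hence
$$\gamma-f(\Pi)=\sum\partial f(s,t),\qquad \bar K(\Pi)=\sum w_{st},$$
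where both sums run over the pairs $s<t$ separated by $\Pi$. Here $w$ is the result of applying $\partial$ to $\varphi(\text{length})$. Each $w_{st}$ is an integral of $\varphi''\ge1/M$ over a rectangle with sides at least $1$, so $w_{st}\ge1/M$. The finest partition shows that $\sum_{s<t}w_{st}\le M^2$.

Choose a multiple $\theta'$ of $1/H$ with $1/H\le\theta'-\theta\le3/H$, and give $S$ a background class of fraction $1-\theta'$. For $s<t$ let
$$L_{st}=R\big((\theta'-\theta)w_{st}-\partial f(s,t)\big).$$
Since $|\partial f|\le1/(2HM)$, we have $X^4\le L_{st}\le4Rw_{st}/H$. By (4), bins $s$ and $t$ can be linked with a strength within $2^{-p}$ of $L_{st}$, using at most $2XL_{st}$ examples of each. In total a bin supplies at most $8XRM^2/H\le cR\le\theta'R$ examples, so all the links fit.

By (1), every partition $\Pi$ of $S$ now satisfies
$$K(\Pi)=R\bar K(\Pi),\qquad J(\Pi)=R\big(\theta\bar K(\Pi)+\gamma-f(\Pi)\big)+O(M^2\epsilon^3).$$
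Computing all real parameters to $O(m^2)$ bits preserves these error bounds. The construction takes time $2^{O(m)}$.

*The scores.* Insert these expressions into (3) and expand $\psi$ around $\kappa^*$. The linear terms cancel. Every regular partition therefore satisfies
$$\frac{IG-\rho\psi(\kappa)}{\delta}=\beta\Delta^2-f(\Pi)+O\big(\delta^2|\Delta|^3+M^2\epsilon^3\big). \tag{7}$$

If $\Pi$ has an interval that is not an arc, then $f(\Pi)\ge\gamma-\beta$. Since $\delta M^4=o(\gamma)$, the right-hand side of (7) is at most $-\gamma/2\le-\beta\epsilon^2$.

If $\Pi$ corresponds to a path $P$, then $f(\Pi)=\beta\epsilon^2a(P)$. Recall that $\epsilon A^3=2^{-m^2}$, whereas $M$, $Q$ and $1/\delta$ are $2^{O(m)}$. By (6), the right-hand side of (7) is
$$\beta\epsilon^2\big(b(P)^2-a(P)+o(1)\big).$$

So a path with $a(P)=b(P)^2$ beats every regular partition that is not such a path by $\Omega(\delta\beta\epsilon^2)=2^{-O(m^2)}$ in score. This exceeds $2^{-n}$. By Lemma 1 the answer to $\mathrm{Multisplit}(\psi)$ is regular. It is therefore a path with $a(P)=b(P)^2$ exactly when the graph is 3-colorable. A running time of $n^{o(\log n)}$ would decide colorability in time $2^{o(m^2)}$, contradicting ETH. □

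Under ETH, optimal multisplitting by normalized mutual information is thus neither solvable in polynomial time nor NP-hard.

## 7 Conclusion and future work

Among normalized gains, tractability is decided by neither cumulativity nor well-behavedness. Gain ratio lacks the former and is tractable, while $IG/\sqrt\kappa$ and $IG/e^\kappa$ have the latter and are hard. Under ETH, the affine normalizers are the only ones that admit polynomial-time optimal multisplitting. The direction of the curvature then separates the quasi-polynomial problems from the NP-hard ones.

The lower bounds have two limits. They concern exact or very precise optimization, and say nothing against approximation within a fixed relative error. They also use a number of classes that grows with the sample. Whether the same classification holds for a fixed number of classes, and in particular for two, remains open.
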